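# Open-Loop Spectrum Sensing under Unknown Primary Traffic: Minimax Extended Delivery Time with Application to Secondary Queuing Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delay analyses of interweave cognitive radio usually start from a model of the primary traffic. We ask how much delay a secondary user must accept if it has no such model. We consider one channel, perfect sensing, work-preserving transmission, and open-loop sensing schedules, meaning stationary schedules drawn independently of all traffic. The primary traffic is an arbitrary stationary on-off process. The benchmark is the best open-loop schedule of rate $1/T_s$ designed for that traffic.

For an isolated one-shot packet, the best worst-case ratio of mean waiting times at equal sensing rate is exactly $(e+1)/(e-1)$. For an isolated packet of any fixed size, a constant ratio of mean extended delivery times is achievable. Our main result concerns the queue with equal-size Poisson packets and mean interarrival time $\psi$. For $0<\varepsilon\le 1/2$, one explicit schedule of rate $(1+\varepsilon)/T_s$ has mean delay $O(\varepsilon^{-3/2})(D^*+\psi+T_s)$ for every traffic, packet size and load, where $D^*$ is the benchmark delay. No open-loop schedule improves this factor by more than $O(\log(1/\varepsilon))$.

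## I. Introduction

A secondary user (SU) in an interweave system can transmit only after it has discovered that the primary user (PU) is silent. Discovery costs energy, so the channel is sensed at isolated instants. Their placement affects both the extended delivery time (EDT) of a packet, which includes all waiting and interruptions, and the delay in the secondary queue.

The two obvious placements fail in different ways. Periodic sensing finds long idle periods quickly, but it can lock onto a rhythm in the primary traffic and miss every opportunity. Poisson sensing cannot lock, but it takes twice as long to find a long idle period, which can destabilize the queue. In this paper we determine how well one schedule can avoid both failures for all stationary traffic at once.

### A. Previous Work

The EDT was introduced in [2]. Usman, Yang and Alouini [1] found its distribution for work-preserving transmission under continuous and periodic sensing, together with the mean queuing delay. They assumed exponential busy and idle periods and left other traffic models open. General traffic is treated in [3] for a single transmission slot. Sensing intervals are tuned to given traffic statistics in [4], [5].

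Regular spacing is optimal in several memoryless settings, including queue admission [6] and status updating over independent erasures without feedback [7]. On the other hand, channels that agree in their low-order statistics can respond very differently to periodic attempts [8].

The closest ideas come from sampling and network measurement. Randomizing the sampling times to prevent aliasing goes back to [9]. Baccelli, Machiraju, Veitch and Bolot explained phase locking of periodic probes [10] and proposed renewal probes lying between periodic and Poisson [11]. Slow modulation of a clock is used in [12] to flatten spectral peaks. These works concern estimation or emissions. To our knowledge, no delay guarantee holding uniformly over stationary primary traffic was known.

We also borrow three techniques. Giving the uninformed user slightly more resources follows [13]. Squaring a queue recursion follows [14]. Lemma 2 is a majorant argument for positive-definite kernels, in the spirit of [15].

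### B. Contribution

All results assume one channel, perfect instantaneous sensing and stationary primary traffic. They compare open-loop schedules with open-loop benchmarks of rate at most $1/T_s$.

1. **Isolated packets.** For one-shot transmission at sensing rate $r/T_s$, the minimax ratio of mean waiting times is exactly $\coth(r/2)$, and Poisson sensing attains it (Theorem 1). For packets of any fixed size, one schedule of rate $1/T_s$ has mean EDT within an absolute constant of every benchmark (Theorem 2).

2. **A guarantee for the queue.** With equal-size Poisson packets, a slowly drifting clock of rate $(1+\varepsilon)/T_s$ has mean delay $O(\varepsilon^{-3/2})(D^*+\psi+T_s)$ (Theorem 3). The traffic need not be Markov, renewal, mixing or light-tailed.

3. **A converse.** Every schedule of that rate loses a factor $\Omega(\varepsilon^{-3/2}/\log(1/\varepsilon))$ on some traffic. Schedules with i.i.d. gaps lose $\Omega(\varepsilon^{-2}/\log(1/\varepsilon))$ (Theorem 4). Thus the exponent $3/2$ is optimal, and attaining it requires dependent gaps.

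Section II gives the model and the drifting clock. Section III treats isolated packets, Section IV treats the queue, and Section V concludes. Supporting calculations are in the appendices.

## II. System Model and Problem Formulation

We take $T_s=1$ as the unit of time. The notation $x\lesssim y$ means $x\le Cy$ for an absolute constant $C$.

A *traffic* is a stationary random sequence of bounded idle periods $[a_j,b_j)$ separated by busy periods, with finitely many meeting any bounded interval. A *schedule* is a stationary simple point process $\Phi$ of sensing instants, independent of the traffic and of the packet arrivals. Its *rate* is the mean number of points per unit time. A *benchmark* $\Phi^*$ is any schedule of rate at most $1$. Its law may depend on the law of the traffic, the packet size and the load.

Each packet needs transmission time $h=T_{tr}$. If the SU has data at a sensing instant and the channel is idle, it transmits until the PU returns or its buffer empties. As in [1], the return of the PU is noticed at once and no completed work is lost. Unlike in [1], the sensing clock is not restarted by arrivals or interruptions.

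Put $\sigma(t)=1$ if $t$ lies in an idle period $[a_j,b_j)$ and $\Phi$ meets $[a_j,t]$. Otherwise put $\sigma(t)=0$. The *available service* is
$$S(s,t)=\int_s^t\sigma(u)\,du .$$
We use the following consequence of the protocol.

> **(P)** The SU transmits only when $\sigma=1$. From the first sensing instant of a backlogged period until the end of that period, it transmits whenever $\sigma=1$.

Periodic sensing with period $p$ has no guarantee in this model. On a square wave of period $p$ and duty cycle $1/2$, it never transmits with probability $1/2$. We use the following schedule instead.

**The drifting clock.** Fix $1\le r\le 3/2$ and $k\ge1$. Let $U$ be uniform on $[0,1)$, put $\tau_n=(n-U)k$, and call $[\tau_n,\tau_{n+1})$ *frame* $n$. Independently of $U$, let $(\theta_n)_{n\in\mathbb Z}$ be i.i.d. uniform on $\mathbb R/\mathbb Z$. Let $\Delta_n\in[-\frac12,\frac12)$ represent $\theta_{n+1}-\theta_n$. Let $\varphi$ be continuous, with slope $\Delta_n/k$ on frame $n$ and $\varphi(\tau_n)\equiv\theta_n \pmod 1$. Define
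$$\Phi_{r,k}=\{t:\ rt+\varphi(t)\in\mathbb Z\}.$$
For $0<\varepsilon\le1/2$, write $\Phi_\varepsilon$ for this schedule with $r=1+\varepsilon$ and $k=4/\sqrt\varepsilon$.

The clock forgets its phase in one frame, yet it is almost periodic over short intervals. Appendix A proves the following.

**Lemma 1.**

(a) $\Phi_{r,k}$ is stationary and its gaps lie in $[1/2,2]$. Given $U$, it has constant intensity $r$. Its restriction to frame $n$ is a function of $(U,\theta_n,\theta_{n+1})$.

(b) Let $\delta=\varepsilon/64$. For all real $a$ and $0<\ell\le4$,
$$\int_0^\ell \Pr\big[\Phi_\varepsilon\cap[a,a+u]\ne\emptyset\mid U\big]\,du\ \ge\ (1+\delta)\int_0^\ell\min(1,u)\,du .$$

## III. Extended Delivery Time Analysis

In this section a single packet arrives at time $0$. Both upper bounds use an inequality proved in Appendix B.

**Lemma 2.** Let $g$ be a bounded, nonnegative, measurable stationary process, and let $m(s,t)=\int_s^t g$. For every $a>0$,
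$$\int_0^\infty E\,e^{-a\,m(0,t)}\,dt\ \le\ \coth(a/2)\int_0^\infty E\,(1-m(0,t))^+\,dt. \tag{1}$$

### A. One-Shot Transmission

A one-shot packet needs only one successful sensing. Its waiting time $T_w(\Phi)$ is the first nonnegative point of $\Phi$ at which the channel is idle.

**Theorem 1.** Let $r>0$.

(a) If $\Phi$ is Poisson with rate $r$, then $E\,T_w(\Phi)\le\coth(r/2)\,E\,T_w(\Phi^*)$ for every traffic and every benchmark.

(b) Let $\Phi$ be any schedule of rate at most $r$, and let $c<\coth(r/2)$. There are an ergodic traffic and a periodic benchmark with $E\,T_w(\Phi^*)<\infty$ and $E\,T_w(\Phi)\ge c\,E\,T_w(\Phi^*)$.

At $r=1$ the minimax ratio is therefore $(e+1)/(e-1)\approx2.164$.

*Proof.* (a) Let $m(0,t)$ be the idle time in $[0,t]$. Given the traffic, a benchmark has at most $m(0,t)$ successes in $[0,t]$ on average. It therefore has none with probability at least $(1-m(0,t))^+$. For Poisson sensing this probability is $e^{-r\,m(0,t)}$. Integrate over $t$ and apply (1).

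(b) Let $R=\lim_{t\to\infty}\Phi([0,t])/t$, where $\Phi(J)$ counts the points in $J$. Then $R$ is shift invariant and $ER\le r$.

The shift flow of $\Phi$ has countably many eigenfrequencies. Choose $p>1$ close to $1$ so that no nonzero integer multiple of $1/p$ is one of them. By Fourier expansion along orbits, every square-integrable function invariant under the shift by $p$ is then invariant under the whole flow. The ergodic theorem gives, for each interval $J$,
$$\frac1K\sum_{l=0}^{K-1}\Phi(J+lp)\ \longrightarrow\ |J|\,R\quad\text{in }L^1. \tag{2}$$
By stationarity, the $L^1$ error does not depend on the position of $J$.

Fix integers $q>pr$ and $K$, and a length $H>pK$. Divide time into cycles of length $H$ with a uniform random shift. Relative to the start of a cycle, let its idle set be
$$\bigcup_{i=0}^{q-1}\Big([ip/q,\,(i+1)p/q)+pK_i\Big).$$
The $K_i$ are uniform on $\{0,\dots,K-1\}$, independently for all $i$ and all cycles. This set contains a representative of every residue modulo $p$. Sensing with period $p$ thus succeeds in every cycle, and $E\,T_w(\Phi^*)\le H/2+pK$.

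Given $\Phi$ and the shift, the idle pieces are missed independently. Each is hit with probability at most an average of the form (2), with $|J|=p/q$. So for fixed $n$, as $K\to\infty$, the probability of missing $n$ consecutive cycles is at least
$$E\big[((1-pR/q)^+)^{qn}\big]-o(1)\ \ge\ (1-pr/q)^{qn}-o(1).$$
The last step is Jensen's inequality. The error is uniform in $H$ and in the shift.

A packet arriving after the first $pK$ time units of a cycle waits for the next cycle, and a further $H$ for each consecutive cycle missed. Let $H\to\infty$ and then $K\to\infty$. For any $n_0$, the ratio of means is asymptotically at least
$$1+2\sum_{n=1}^{n_0}(1-pr/q)^{qn}.$$
As $q,n_0\to\infty$ and $p\downarrow1$, this tends to $\coth(r/2)$. ∎

### B. Packets of Arbitrary Size

Let $T_{ED}(\Phi)$ be the time at which a packet of size $h$ is completed.

**Theorem 2.** Let $1\le r\le3/2$ and $k\ge1$. For every traffic, every $h>0$ and every benchmark,
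$$E\,T_{ED}(\Phi_{r,k})\ \lesssim\ k\;E\,T_{ED}(\Phi^*).$$

In particular, $\Phi_{1,1}$ has a constant ratio with no extra sensing, and $\Phi_\varepsilon$ has ratio $O(\varepsilon^{-1/2})$.

*Proof.* Put $\zeta_t=\min(S(t,t+1)/h,1)$. If $s$ lies in the idle period $[a_j,b_j)$, let
$$f_t(s)=\min\big(|[s,b_j)\cap[t,t+1]|/h,\ 1\big).$$
Let $f_t(s)=0$ if $s$ is busy. Define
$$g(t)=f_t(t-2)+\int_{t-2}^{t+1}f_t(s)\,ds,\qquad m(s,t)=\int_s^t g,\qquad I=\int_0^\infty E(1-m(0,t))^+dt .$$

*The benchmark.* All sensing instants before $t-2$ together contribute at most $f_t(t-2)$ to $\zeta_t$. Hence $E[\zeta_t\mid\text{traffic}]\le g(t)$. Cover $[0,t]$ by unit intervals and average over their offset. This gives
$$\Pr[S(0,t)\ge h\mid\text{traffic}]\le m(-1,t).$$
By (P), $E\,T_{ED}(\Phi^*)\ge I-1$. Also $E\,T_{ED}(\Phi^*)\ge1/2$, because $\Phi^*$ misses $[0,t]$ with probability at least $1-t$. Therefore $1+I\lesssim E\,T_{ED}(\Phi^*)$.

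*The drifting clock.* Condition on the traffic and on $U$. Since gaps are at most $2$, we have $\zeta_t\ge f_t(t-2)$, and $\zeta_t$ depends only on the points in $[t-2,t+1]$. There are at most seven such points $s$, and $\zeta_t\ge f_t(s)$ for each. Lemma 1(a) now gives $E\zeta_t\ge g(t)/8$. It also shows that variables $\zeta_t$ spaced $K=2k+3$ apart are independent.

For $t>3$, averaging over offsets gives a progression $(t_i)$ in $[2,t-1]$ with step $K$ and $\sum_i g(t_i)\ge m(2,t-1)/K$. By (P), the event $T_{ED}>t$ forces $\sum_i\zeta_{t_i}<1$. Since $e^{-z}\le1-z/2$ on $[0,1]$, its conditional probability is at most
$$e\prod_i E\,e^{-\zeta_{t_i}}\le e\cdot\exp\Big(-\frac{m(2,t-1)}{16K}\Big).$$
Integrating and using (1),
$$E\,T_{ED}(\Phi_{r,k})\le 3+e\coth\Big(\frac1{32K}\Big)I\ \lesssim\ k(1+I).\qquad∎$$

## IV. Application to Secondary Queuing Analysis

Packets of size $h$ now arrive on $(0,\infty)$ as a Poisson process with mean spacing $\psi$, independently of the traffic. They join an initially empty first-in-first-out queue. Put $\rho=h/\psi$, and let $N(t)$ be the number of packets present. We define the mean delay through Little's formula:
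$$D(\Phi)=\psi\,\limsup_{t\to\infty}\frac1t\int_0^t E\,N(u)\,du .$$

Let $A(s,t)$ be the work arriving in $(s,t]$. It is convenient to study the workload of a queue that can use all available service,
$$V(t)=\sup_{0\le s\le t}\big(A(s,t)-S(s,t)\big).$$
By stationarity, $V(t)$ increases stochastically in $t$. Write $\bar V(\Phi)=\lim_t E\,V(t)$. Appendix C proves the following.

**Lemma 3.** Every schedule satisfies $D(\Phi)\ge\bar V(\Phi)/\rho$. If all its gaps are at most $2$, then also $D(\Phi)\le\bar V(\Phi)/\rho+\psi+2$.

### A. Delay of the Drifting Clock

**Theorem 3.** Let $0<\varepsilon\le1/2$. For every traffic, all $h,\psi>0$ and every benchmark,
$$D(\Phi_\varepsilon)\ \lesssim\ \varepsilon^{-3/2}\big(D(\Phi^*)+\psi+1\big). \tag{3}$$

The proof lets $\Phi_\varepsilon$ imitate the benchmark's average use of the channel, with a relative margin $\delta$. The imitation errors are correlated over about $k$ time units. The resulting loss is $k/\delta=256\,\varepsilon^{-3/2}$.

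*Proof.* Starred quantities refer to $\Phi^*$, which we take independent of $\Phi_\varepsilon$. We may assume that $B=\bar V(\Phi^*)+h+\rho$ is finite. By Lemma 3, it suffices to show
$$\bar V(\Phi_\varepsilon)\lesssim kB/\delta. \tag{4}$$
Let $\mathcal G$ be generated by the traffic, the arrivals and $U$. For nonnegative variables $\xi_n$, write
$$\langle\xi_n\rangle=\limsup_{M\to\infty}\frac1M\sum_{n=1}^M E\,\xi_n .$$

*1) Allocating service.* An idle period shorter than $4$ is one *cell*. Cut every other idle period into equal cells with length in $[2,4)$. For a cell $c$ of length $\ell_c$, let $S_c$ be its available service under $\Phi_\varepsilon$, and let $w_c$ be the work that the queue $V^*$ serves in it. Put
$$\mu_c=E[S_c\mid\mathcal G],\qquad x_c=E[w_c\mid\mathcal G].$$

If $c$ is the first cell of its idle period, then $x_c\le\int_0^{\ell_c}\min(1,u)\,du$. Lemma 1(b) thus gives $\mu_c\ge(1+\delta)x_c$. In every other cell, $S_c=\mu_c=\ell_c\ge2$. In both cases $\mu_c\ge\ell_c^2/8$.

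Call $c$ *tight* if $(1+\delta)x_c>\mu_c$. A tight cell is not a first cell, and it has $x_c\ge1$. Set
$$y_c=\begin{cases}x_c,& c\text{ tight},\\ (1+\delta)\,x_cS_c/\mu_c,&\text{otherwise.}\end{cases}$$
Then $0\le y_c\le S_c$.

Let $X_n$, $Y_n$ and $Q_n$ be the sums of $x_c$, $y_c$ and $x_c^2/\ell_c$ over the cells starting in frame $n$. Let $X_n'$ be the part of $X_n$ that comes from tight cells. Then $X_n,Y_n\le k+4$, and
$$E[Y_n\mid\mathcal G]=X_n+\delta(X_n-X_n'). \tag{5}$$
Since $k\ge4$, these cells end by the end of frame $n+1$. Given $\mathcal G$, the variable $Y_n$ therefore depends only on $\theta_n,\theta_{n+1},\theta_{n+2}$.

*2) Bounding the fluctuations by the benchmark workload.* For every cell, $\Pr[w_c>0\mid\mathcal G]\le\ell_c$. Indeed, service in a first cell requires a point of $\Phi^*$ in that cell, and other cells have $\ell_c\ge2$. By Cauchy–Schwarz,
$$x_c^2/\ell_c\le E[w_c^2\mid\mathcal G].$$

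Suppose that the queue $V^*$ serves work $w(J)$ and receives work $A(J)$ in an interval $J$. When it has served an amount $z$ of this work, its workload is at least $w(J)-z-A(J)$. Integrating over $z$ gives $\int_J V^*\sigma^*\ge\frac12\big((w(J)-A(J))^+\big)^2$. Hence
$$w(J)^2\le4\int_J V^*\sigma^*+2A(J)^2. \tag{6}$$
An arrival increases $(V^*)^2$ by $2hV^*+h^2$, while service decreases it at rate $2V^*\sigma^*$. Since arrivals are Poisson,
$$E\int_0^tV^*\sigma^*\le t\rho\big(\bar V(\Phi^*)+h/2\big).$$
Group the cells by the unit interval $[i,i+1)$ in which they start, and apply (6) to $J=[i,i+5]$. As $EA(J)^2\le5\rho h+25\rho^2$, we obtain $\langle Q_n\rangle\lesssim k\rho B$.

Next, $X_n^2\le(k+4)Q_n$ by Cauchy–Schwarz, and $X_n'\le4Q_n$. Only $O(k)$ cells of a frame have $y_c>0$, because each such cell contains a sensing instant or has length at least $2$. The bounds $S_c\le\ell_c$ and $\mu_c\ge\ell_c^2/8$ give $E[y_c^2\mid\mathcal G]\le32x_c^2/\ell_c$. Thus $E[Y_n^2\mid\mathcal G]\lesssim kQ_n$, and
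$$\langle X_n^2+Y_n^2\rangle\lesssim k^2\rho B,\qquad\langle X_n'\rangle\lesssim k\rho B. \tag{7}$$

*3) The deficit.* For $n\le-2$ we have $X_n=Y_n=0$, and we put $Z_n=0$. For later $n$, let
$$Z_n=(Z_{n-1}-Y_n)^++X_n=\max_{p\le n}\Big(X_p+\sum_{p<i\le n}(X_i-Y_i)\Big).$$

We first need a crude bound. Let $\gamma=\delta/(k+4)$. The variable $Y_i-X_i'$ lies in $[0,k+4]$ and has conditional mean $(1+\delta)(X_i-X_i')$. Convexity of the exponential and the inequality $(1+\delta)(1-e^{-\delta})\ge\delta$ give
$$E[e^{\gamma(X_i-Y_i)}\mid\mathcal G]\le1 .$$
Within each residue class of $i$ modulo $3$, the terms are conditionally independent. By the maximal inequality for nonnegative supermartingales, the largest backward partial sum in a class exceeds $z$ with conditional probability at most $e^{-\gamma z}$. Consequently,
$$E[Z_n\mid\mathcal G]\lesssim k/\delta,\qquad\sup_nEZ_n^2<\infty. \tag{8}$$

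Now put $e_n=E\big[Z_{n-1}(Y_n-E[Y_n\mid\mathcal G])\big]$. Given $\mathcal G$, the variable $Z_{n-3}$ is independent of $Y_n$. We may therefore replace $Z_{n-1}$ by $Z_{n-1}-Z_{n-3}$ in $e_n$. Since $|Z_i-Z_{i-1}|\le X_i+Y_i$, (7) gives $\langle|e_n|\rangle\lesssim k^2\rho B$.

The recursion implies $Z_n^2\le(Z_{n-1}+X_n-Y_n)^2+X_n^2$. Take expectations, use (5), and sum over $n$:
$$\delta\,\langle Z_{n-1}(X_n-X_n')\rangle\lesssim k^2\rho B .$$
By (7) and (8), we also have $\langle Z_{n-1}X_n'\rangle\lesssim k^2\rho B/\delta$. Finally, $E[Z_{n-1}Y_n]\le2E[Z_{n-1}X_n]+|e_n|$. Therefore
$$\langle Z_{n-1}Y_n\rangle\lesssim k^2\rho B/\delta. \tag{9}$$

*4) From service averages to time averages.* Let $A_n$ be the work arriving in frame $n$, and put
$$u_n=\sum_{i\le n+1}A_i-\sum_{i\le n}X_i,\qquad W_n=u_n+Z_n .$$
The cells starting in frames up to $n$ cover all idle time before $\tau_{n+1}$, and they end by $\tau_{n+2}$. Thus, for $n\ge0$,
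$$0\le u_n\le E[V^*(\tau_{n+1})\mid\mathcal G]+A_{n+1}. \tag{10}$$
In particular, $Eu_n\lesssim kB$.

Both $u_{n-1}$ and $Z_{n-1}$ depend on the arrivals only through frame $n$. They are therefore independent of $A_{n+1}$, which has mean $\rho k$ and second moment $\rho kh+\rho^2k^2$. Square the identity $u_n=u_{n-1}+A_{n+1}-X_n$ and sum over $n$. Together with (5) and (7), this gives
$$\langle u_{n-1}Y_n\rangle\le2\langle u_{n-1}X_n\rangle\le2\rho k\langle u_n\rangle+\langle A_{n+1}^2+X_n^2\rangle\lesssim k^2\rho B. \tag{11}$$

We also need $EW_n^2=o(n)$. Since $V^*(t)\le A(0,t)$,
$$V^*(t)^2\le V^*(t)\min(V^*(t),2\rho t)+A(0,t)^2\,\mathbf 1\{A(0,t)>2\rho t\}.$$
The first term has mean $o(t)$, because all $V^*(t)$ are stochastically dominated by one integrable variable. The mean of the second tends to zero by the Poisson tail bound. The claim follows from (8) and (10).

By construction,
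$$W_n\ge W_{n-1}+A_{n+1}-Y_n. \tag{12}$$
Hence $W_n^2-W_{n-1}^2\ge2W_{n-1}(A_{n+1}-Y_n)$. Summing gives $\rho k\langle W_n\rangle\le\langle W_{n-1}Y_n\rangle$. By (9) and (11),
$$\langle W_n\rangle\lesssim kB/\delta .$$

*5) Returning to the workload.* Arrivals are independent of available service. So $V(nk)$ has the same law as
$$\sup_{0\le s\le nk}\big(A(s+2k,\,nk+2k)-S(s,nk)\big).$$
If $s$ lies in frame $p$, the arrival term is at most $A_{p+2}+\dots+A_{n+2}$. The service term is at least $Y_{p+1}+\dots+Y_{n-2}$. By (12) and $W_p\ge0$, the supremum is at most $W_{n-2}+A_n+A_{n+1}+A_{n+2}$.

Thus $\bar V(\Phi_\varepsilon)\le\langle W_n\rangle+3\rho k$, which proves (4). ∎

### B. Optimality of the Exponent

**Theorem 4.** There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, and let $\Phi$ be any schedule of rate at most $1+\varepsilon$. Then there are an ergodic traffic, values $h,\psi>0$, and a benchmark with $D(\Phi^*)<\infty$ such that
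$$D(\Phi)\ \ge\ \frac{c\,\varepsilon^{-3/2}}{\log(1/\varepsilon)}\big(D(\Phi^*)+\psi+1\big). \tag{13}$$
If $\Phi$ is a renewal process, $\varepsilon^{-3/2}$ can be replaced by $\varepsilon^{-2}$.

A schedule of rate $1$ satisfies the hypothesis for every $\varepsilon$. So without extra sensing, no schedule has a guarantee of the form (3) with any finite factor.

*Proof.* Let $r$ be the rate of $\Phi$, and put $G(u)=\Pr[\Phi\cap[0,u]\ne\emptyset]$.

*1) An irregular schedule can be unstable.* Suppose that $\int_0^2G<3/2$. Choose an integer $q$ with $\int_0^2G<\frac32-\frac1{2q}$. Take a uniformly shifted periodic traffic with idle length $2$ and cycle length $3+1/q$.

The mean service per cycle under $\Phi$ is $\int_0^2G$. Under sensing with period $1$, the discovery delays in $q$ consecutive cycles form a grid of spacing $1/q$ in $[0,1)$. These cycles therefore supply service at least $(3q-1)/2$.

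Choose $\rho$ strictly between the two service rates. Then $\bar V(\Phi)=\infty$, since $EV(t)\ge E[A(0,t)-S(0,t)]$. The periodic benchmark has finite $\bar V$, by comparison with a stable M/D/1 queue. Lemma 3 gives (13).

*2) Otherwise the schedule keeps its phase.* Now assume $\int_0^2G\ge3/2$. Let $E^0$ denote Palm expectation, that is, expectation seen from a typical sensing instant [17]. Let $\xi$ be the minimum of $2$ and the gap following that instant.

For $u\le2$, the Palm inversion formula gives $G(u)=rE^0\min(\xi,u)$. Thus $rE^0\xi\le1$ and $rE^0[2\xi-\xi^2/2]\ge3/2$. It follows that
$$0\le rE^0(\xi-1)^2\le2rE^0\xi-3+r\le r-1\le\varepsilon. \tag{14}$$
In particular, $r\ge1$ and $1-\frac32\varepsilon\le E^0\xi\le1$.

Number the sensing instants around a point $s_0$ in increasing order. Call $s_0$ *good* if
$$|s_i-s_0-i|\le1/32\qquad\text{for }-1\le i\le L .$$
Let $L$ be the largest power of two not exceeding $1/(128\sqrt\varepsilon)$. By (14), $E^0|\xi-1|\le\sqrt\varepsilon$. Apply Markov's inequality to the sum of these deviations over $L+1$ gaps. It shows that a typical point is good with probability at least $1/2$.

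For a renewal process, take instead the largest power of two $L\le2^{-15}/\varepsilon$. The same conclusion follows from (14) and Kolmogorov's maximal inequality. In both cases, for small $\varepsilon_0$, we have $L\ge16$ and $L^{-2}\lesssim\varepsilon$.

*3) The traffic.* For $i\in\mathbb Z$, write $i\bmod L=\sum_jd_j2^j$ in binary and put $v(i)=\sum_jd_j2^{-j-1}$. This is the periodized van der Corput sequence [16].

Divide time into *blocks* of length $L$, and each block into cycles of length $1/2$. Let $\chi_n\in\{0,1\}$ be independent fair bits. Each cycle of block $n$ has one idle period of length $1/8$, starting at offset
$$\frac{\chi_n}4+\frac{v(n)}{2L}.$$
Shift the whole pattern by an independent uniform amount in $[0,L^2)$. The resulting traffic is stationary and ergodic.

Take $\rho=1/64-L^{-2}$ and $h=L^{-2}$. Let $\Phi^*$ be the set $\{i+v(i)/2:\ i\in\mathbb Z\}$, shifted uniformly in $[0,L)$. Its rate is $1$. Appendix D shows that its service in a full block does not depend on the bit $\chi_n$, and that
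$$D(\Phi^*)+\psi+1\lesssim\log L. \tag{15}$$

*4) The bits create large fluctuations under $\Phi$.* For $b\in\{0,1\}$, let $F_n(b)$ be the sum of the remaining idle times at the points of $\Phi$ in block $n$ when $\chi_n=b$. A point at a busy instant contributes zero. The available service in block $n$ is at most $F_n(\chi_n)$, and $EF_n(b)=rL/64$. Put
$$R_n=\tfrac12\big(F_n(0)-F_n(1)\big).$$

Condition on the traffic shift. Consider the interval at offset $v(n)/(2L)+[1/32,1/16]$ from the start of block $n$. It contains at most one good point. By Campbell's formula, it contains one with probability at least $1/64$.

On that event, block $n$ contains exactly $L$ points of $\Phi$. Each has remaining idle time at least $1/32$ if $\chi_n=0$, and each is busy if $\chi_n=1$. Hence
$$E|R_n|\ge L/4096 .$$

Cover $[0,(M-1)L]$ by $M$ consecutive blocks. Summing over these blocks, write
$$\rho(M-1)L-\sum_nF_n(\chi_n)=P+\sum_n(2\chi_n-1)R_n .$$
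Here $P$ and the $R_n$ are independent of the bits, and $EP\ge-L-ML(\varepsilon+L^{-2})$. By Khintchine's inequality and Cauchy–Schwarz,
$$E\Big|\sum_n(2\chi_n-1)R_n\Big|\ \ge\ \frac1{\sqrt{3M}}\sum_nE|R_n|\ \ge\ c_1L\sqrt M$$
for an absolute constant $c_1>0$.

If a variable $Z$ is symmetric given $P$, then $E(P+Z)^+\ge\frac12(EP+E|Z|)$. Using Jensen's inequality to replace the arrivals by their mean, we obtain
$$\bar V(\Phi)\ \ge\ \frac L2\Big(c_1\sqrt M-1-M(\varepsilon+L^{-2})\Big).$$
Take $M=\lfloor c_2\varepsilon^{-2}\rfloor$ with a small absolute constant $c_2$. Then $\bar V(\Phi)\gtrsim L/\varepsilon$. Lemma 3, (15) and the two choices of $L$ give both claims. ∎

## V. Conclusion

We have quantified what ignorance of the primary traffic costs an open-loop secondary user on one channel with perfect sensing. For an isolated packet the cost is a constant factor, equal to $(e+1)/(e-1)$ for the mean waiting time of a one-shot packet. For a queue, a uniform guarantee requires extra sensing. A relative increase $\varepsilon$ gives a factor of order $\varepsilon^{-3/2}$ relative to $D^*+\psi+T_s$, and this exponent is optimal. A slowly drifting clock attains it, while i.i.d. gaps cannot.

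The queuing bounds differ by one logarithm, and their constants have not been optimized. We have not shown that the additive terms $\psi$ and $T_s$ can be removed. Sensing errors, multiple channels, and schedules that react to observations are not covered.

## Appendix A

This appendix proves Lemma 1. Put $\Theta(t)=rt+\varphi(t)$ and $\eta=1/(2k)$.

The slope of $\Theta$ lies in $[r-\eta,r+\eta]\subset[1/2,2]$, which gives the bounds on the gaps. A time shift moves the uniformly placed frames and adds a common constant to the phases $\theta_n$. This preserves the law, so the schedule is stationary. The dependence on $(U,\theta_n,\theta_{n+1})$ follows from the definition.

The $\Delta_n$ have mean zero and are jointly independent of $\theta_0$. Given $U$ and all $\Delta_n$, the phase $\Theta(a)\bmod1$ is therefore uniform. Write
$$\Theta(a+u)-\Theta(a)=u(r+\zeta),\qquad|\zeta|\le\eta,\qquad E[\zeta\mid U]=0 .$$
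Given $U$, the mean number of points in $[a,a+u]$ is $ru$, which completes (a). The probability of at least one point is $E[\min(1,u(r+\zeta))\mid U]$.

For (b), we have $\eta\le1/8$. This probability equals $\min(1,ru)$ unless
$$u\in\Big[\frac1{r+\eta},\frac1{r-\eta}\Big]\subset\Big[\frac12,\frac87\Big].$$
On that interval, whose length is at most $3\eta$, it falls short of $\min(1,ru)$ by at most $u\eta$. The integrated shortfall is at most $4\eta^2=\varepsilon/16$.

If $\ell\le1/2$, the probability is $(1+\varepsilon)u$ throughout, and (b) follows. If $\ell>1/2$, then
$$\int_0^\ell\big(\min(1,ru)-\min(1,u)\big)du\ \ge\ \int_0^{1/2}\varepsilon u\,du=\frac\varepsilon8 .$$
The net gain is at least $\varepsilon/16\ge\delta\int_0^\ell\min(1,u)\,du$. ∎

## Appendix B

This appendix proves Lemma 2. Let $\Lambda(x)=(1-|x|)^+$. For $H>0$, let $p(x)$ be the Lebesgue measure of $\{t\in[0,H]:\ x<m(0,t)\le x+1\}$. For each integer $j$, Fubini's theorem gives
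$$\int_0^H\!\!\int_0^H\Lambda(m(s,t)-j)\,ds\,dt=\int p(x)p(x+j)\,dx .$$
By Cauchy–Schwarz, this is largest at $j=0$.

The function $e^{-a|x|}$ is convex between consecutive integers. It is therefore at most its linear interpolant $\sum_je^{-a|j|}\Lambda(x-j)$. Since $\sum_je^{-a|j|}=\coth(a/2)$,
$$\int_0^H\!\!\int_0^He^{-a|m(s,t)|}\,ds\,dt\ \le\ \coth(a/2)\int_0^H\!\!\int_0^H\Lambda(m(s,t))\,ds\,dt .$$
Take expectations and divide by $2H$. By stationarity, the result is (1) with the weight $(1-t/H)^+$ in both integrals. Let $H\to\infty$ and use monotone convergence. ∎

## Appendix C

This appendix proves Lemma 3. Let $\widetilde V(t)$ be the actual workload, so that $N(t)=\lceil\widetilde V(t)/h\rceil$. By (P), $\widetilde V\ge V$. This gives the lower bound.

Suppose that all gaps are at most $2$. If the backlogged period containing $t$ began at time $a$, then (P) shows that all available service from $a+2$ to $t$ is used. Hence, for $t\ge2$,
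$$\widetilde V(t)\le A(t-2,t)+\sup_{0\le s\le t-2}\big(A(s,t-2)-S(s+2,t)\big).$$
By independence and stationarity, the supremum has the law of $V(t-2)$. Thus $EN(t)\le(\bar V(\Phi)+2\rho)/h+1$. Multiplying by $\psi=h/\rho$ gives the upper bound. ∎

## Appendix D

This appendix proves (15). Let $F$ be a function on $\mathbb R/\mathbb Z$ with total variation $\|F\|_{TV}$. For any $x$ and any $n$ consecutive integers $i$,
$$\Big|\sum_iF(x+v(i))-n\int_0^1F\Big|\le\|F\|_{TV}\Big(2\log_2L+\frac nL\Big). \tag{16}$$
To see this, split the integers into aligned dyadic intervals. We need at most $n/L$ of length $L$ and at most two of each smaller length. On each interval, the values $v(i)$ form an equally spaced grid on the circle. The corresponding error is at most $\|F\|_{TV}$.

The gaps of $\Phi^*$ lie in $(1/2,3/2)$, so no idle period is sensed twice. Let $\{y\}$ denote the fractional part of $y$. If the point with index $i$ falls in block $n$, it obtains service $F(z_n+v(i))$, where
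$$F(y)=\Big(\frac18-\frac{\{y\}}2\Big)^+,\qquad z_n=z-\frac{\chi_n}2-\frac{v(n)}L .$$
Here $z$ depends only on the two random shifts, and $\int_0^1F=1/64$. By (16), the service in any subinterval of a block differs from $1/64$ times its length by $O(\log L)$.

A full block contains $L$ consecutive points of $\Phi^*$. Its service is exactly
$$\sum_{l=0}^{L-1}F(z_n+l/L)=\frac L{64}+\frac18\Big(\frac12-\{Lz-v(n)\}\Big),$$
which does not involve $\chi_n$. The last term is a function of $v(n)$ with integral zero and total variation $1/4$. Apply (16) again, now to the block index. For all $s<t$,
$$S^*(s,t)\ge\Big(\frac1{64}-\frac1{4L^2}\Big)(t-s)-O(\log L)\ge\Big(\rho+\frac1{2L^2}\Big)(t-s)-O(\log L).$$
By the Pollaczek–Khinchine formula, a queue served at constant speed $\rho+1/(2L^2)$ has mean workload $\rho hL^2\le1$. Hence $\bar V(\Phi^*)\lesssim\log L$. Since $\rho\ge1/128$ and $\psi\le1$, Lemma 3 gives (15). ∎
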